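# Half-space depth beyond the convex hull: estimating its distribution without extreme value conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing estimators of the half-space depth of points outside the convex hull of a sample rely on a model for the tail. We study what can be learned without one. For an arbitrary distribution, we give a finite-sample bound for estimating the probability that an observation lies in a given set and has depth at most $\delta$, where $\delta$ may be much smaller than $1/n$.

For densities within constant factors of a log-concave density or, more generally, of a convex density in Borell's sense, the bound leads to a dichotomy governed by the expected number $V_n$ of hull vertices. The error is negligible relative to the probability of depth at most $\delta$ when $1/\log V_n\ll n\delta=O(1)$. If $V_n$ is bounded, no estimator achieves this uniformly, even at $\delta=1/n$. All log-concave laws in dimension at least two have $V_n\to\infty$.

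In this class, when $V_n\to\infty$, we obtain asymptotically exact intervals for the depth of a new observation outside the hull of a training sample. We also estimate consistently the average error of any tail extrapolation. If a first-order extreme value condition holds, with index above $-1/2$, we obtain a ratio consistent estimator of that depth without any second-order condition. We prove that no such estimator exists on the line or for regularly varying tails.

## 1. Introduction

Let $X,X_1,\dots,X_n$ be independent with distribution $P$ on $\mathbb R^d$. The half-space depth is
$$D(x)=\inf\{P(H):H\text{ a closed half-space containing }x\}.$$
Its empirical version $D_n$ vanishes outside the convex hull of the data, which is the region that matters most for process control and outlier detection.

Einmahl, Li and Liu (2015), hereafter ELL, addressed this problem with extreme value theory. Their estimator extrapolates from the $k$ largest observations in each direction. Under multivariate regular variation and a substitute for a second-order condition, its ratio to $D$ tends to one beyond the hull. Their multivariate theorem excludes the normal distribution, and they leave the choice of $k$ open. He and Einmahl (2017) estimate extreme depth regions under regular variation, and Nagy and Dvořák (2021) extrapolate using elliptical symmetry. Singha, Kratz and Vadlamani (2025) treat light tails, but inside the hull.

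These results leave a basic question. Must the tail model be taken on trust, or can the sample tell how deep the points outside its hull are?

For heavy tails, only a bounded number of observations have depth of order $1/n$. For light tails in dimension $d\ge2$, this number typically diverges. Each of these observations says very little, but we show that together they reveal the distribution of depth, even at levels that are $o(1/n)$. Our target is
$$\theta(B,\delta)=\mathbb P(X\in B,\ D(X)\le\delta),\qquad w(\delta)=\theta(\mathbb R^d,\delta).$$
Here $B$ is an arbitrary Borel set. Taking for $B$ the level sets of a depth estimator gives the joint distribution of estimated and true depth. An extrapolation can therefore be checked and tuned in the region where $D_n=0$.

The closest precedent is the unseen species problem of Good and Toulmin (1956). There, a logarithmic gain over the sample size was found by Valiant and Valiant (2011), Orlitsky, Suresh and Wu (2016) and Wu and Yang (2019). From this literature we borrow the idea of extrapolating in the sample size by polynomial approximation. It corresponds to distributions with atoms on a circle, for which depth is the mass of an atom. In general, depth is an infimum over overlapping half-spaces, and there are no independent counts to work with. For convex hulls, Chatterjee, Diaconis and Holmes (2025) estimate the total mass outside the hull. We estimate how that mass is distributed over depth levels.

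Section 2 introduces the estimator and states the main results. Section 3 applies them to process control, the validation of tail models and the choice of $k$. Section 4 discusses limitations, and Section 5 contains the proofs.

## 2. Methodology and main results

### 2.1. The estimator

Let observations from $P$ arrive at the times of a unit-rate Poisson process, and let $\Pi_s$ be the convex hull of those that have arrived by time $s$. Write
$$q_s(x)=\mathbb P(x\notin\Pi_s),\qquad M_s=1-P(\Pi_s),\qquad \sigma^2(s)=\operatorname{Var}M_s+\frac{\mathbb EM_s}{s}.$$

The construction uses two facts that hold for every $P$. First,
$$e^{-sD(x)}\le q_s(x)\le\omega(sD(x)),\qquad \omega(z)=e(1+z)^de^{-z}. \tag{1}$$
Thus, for a large constant $a$, the indicator of $\{D(x)\le\delta\}$ is approximately a polynomial $\Psi(q)=\sum_{j=1}^r\psi_jq^j$ in $q=q_{a/\delta}(x)$. Second, although $a/\delta$ may far exceed $n$, the probability $q_{a/\delta}(x)$ is close to a linear combination $\sum_ic_iq_{t_i}(x)$ with all $t_i<n$. The coefficients depend on neither $P$ nor $x$.

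Use the first half of the sample to generate $r$ independent copies $\Pi^{(1)},\dots,\Pi^{(r)}$ of the hull process up to time $\max_it_i$. Define
$$Z_j(x)=\sum_ic_i1\{x\notin\Pi^{(j)}_{t_i}\},$$
$$\hat\theta(B,\delta)=\frac1{\lceil n/2\rceil}\sum_{l>n/2}1_B(X_l)\sum_{j=1}^r\psi_jZ_1(X_l)\cdots Z_j(X_l). \tag{2}$$
If more than $n/2$ arrivals are needed, put $\hat\theta=0$. The estimator uses the data only through membership in $B$ and in convex hulls, so it is affine invariant.

### 2.2. Arbitrary distributions

**Theorem 1.** *Let $p\in\mathbb N$ and $\varepsilon\in(0,1)$. There is a constant $C=C(d,p,\varepsilon)$ with the following property. For $n\ge C$ and $0<n\delta\le1/\varepsilon$, the constants in (2) can be chosen so that, for every distribution $P$ and every Borel set $B$,*
$$
\begin{aligned}
&\mathbb E\operatorname{dist}\Big(\hat\theta(B,\delta),\,[\theta(B,\delta),\theta(B,(1+\varepsilon)\delta)]\Big)\\
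&\qquad\le\varepsilon\,\mathbb E\Big(1+\frac{D(X)}\delta\Big)^{-p}+e^{C/(n\delta)}\sup_{n/C\le s\le n}\sigma(s).
\end{aligned}\tag{3}
$$
*For $d\ge2$ the exponential factor is of the best possible order: no estimators satisfy (3) for every $\varepsilon$ with $C/(n\delta)$ replaced by $g_\varepsilon(1/(n\delta))$, where $g_\varepsilon(z)=o(z)$ as $z\to\infty$.*

**Remark 1.** The first term in (3) is at most a constant times $\varepsilon w(\delta)$ if $w(2t)/w(t)$ is bounded and $p$ is large. The second involves only samples of size comparable to $n$. Concentration of the probability content of the hull thus takes over the role usually played by a tail model.

### 2.3. When extrapolation is possible

For $m\in\mathbb N$, let $\mathcal C_m$ consist of the distributions with a density $f$ satisfying
$$\phi^{-\beta}\le f\le m\phi^{-\beta},\qquad\beta=d+1/m,$$
for some convex $\phi:\mathbb R^d\to(0,\infty]$. These classes increase with $m$. Their union $\mathcal C$ contains the log-concave densities and the multivariate $t$-densities. It is closed under multiplication of the density by any measurable factor bounded away from zero and infinity. In particular, it imposes no continuity, symmetry or domain of attraction condition.

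Put $V_n=nw(1/n)$. For $P\in\mathcal C$, this has the order of the expected number of hull vertices, by (13) below and the identity of Efron (1965).

**Theorem 2.** (i) *For every $m$ and $\varepsilon\in(0,1)$ there are a constant $C=C(d,m,\varepsilon)$ and estimators (2) such that*
$$\mathbb E|\hat\theta(B,\delta)-\theta(B,\delta)|\le\varepsilon\,w(\delta)$$
*for all $P\in\mathcal C_m$, all Borel sets $B$, and all $n\ge2$ and $\delta$ with*
$$C/\log V_n\le n\delta\le1/\varepsilon.$$

(ii) *Let $P\in\mathcal C_m$, $V_n\le n/2$ and $B=\{D\le1/n\}$. There is a distribution $Q$, with $1/2\le dQ/dP\le3/2$, whose density and depth on $B$ are exactly half those of $P$. Every test of $P$ against $Q$ based on $n$ observations has error probabilities summing to at least $e^{-2V_n}$.*

**Remark 2.** Fix $P_0\in\mathcal C$ and consider all $P$ with $1/2\le dP/dP_0\le2$. Their functions $w$ agree up to constant factors, by Lemma 4. Hence $\theta(B,1/n)$ can be estimated with mean error $o(w(1/n))$, uniformly in these $P$ and in $B$, **if and only if $V_n\to\infty$**.

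**Remark 3.** If $d\ge2$ and $f$ is within constant factors of a log-concave density, then $V_n\to\infty$ (Lemma 5). For the normal distribution, $V_n\asymp(\log n)^{(d-1)/2}$. For a density bounded above and below on a ball and zero elsewhere, $V_n\asymp n^{(d-1)/(d+1)}$, so levels $\delta\gg1/(n\log n)$ are accessible. In contrast, $V_n=2$ on the line, and ELL show that $V_n=O(1)$ under the assumptions of their Theorem 2.

**Remark 4.** Averaging over points is unavoidable. If $nD(x)$ is bounded, halving the density on a minimizing half-space halves $D(x)$, and no test detects this consistently.

## 3. Impact on applications

In this section the data are split into four samples of size $n$. Let $O$ be the complement of the convex hull of the first, and let $D_n$ be computed from that sample.

### 3.1. Process control and validation of tail models

The ideal depth chart of Liu (1995) signals when $D(X)\le\delta$. Its false alarm rate is $w(\delta)$, which Theorem 2 estimates with vanishing relative error. Once a new observation has fallen outside the hull, one also wants to know how extreme it is.

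Let $B\subset O$ be determined by the first sample. It could be $O$ itself, or the part of $O$ on which a preliminary depth estimate lies in a given range. Put
$$G(t)=\theta(B,t)/P(B).$$
For an estimator $R\ge0$ of $D$ based on the first sample, define its average error outside the hull by
$$L(R)=\frac1{P(O)}\int_O\ell(R/D)\,dP,\qquad\ell(z)=\min(1,|z-1|).$$
All sets and estimators are assumed jointly measurable in $x$ and the data.

**Theorem 3.** *There are procedures, not depending on $P$, with the following properties for every $P\in\mathcal C$ with $V_n\to\infty$.*

(i) *If $P(O)/P(B)=O_p(1)$, they give a distribution function $\hat G$ with*
$$\sup_t|\hat G(t)-G(t)|\xrightarrow{p}0.$$
*Given the data and $X\in B$, the interval $[\hat G^{-1}(\alpha/2),\hat G^{-1}(1-\alpha/2)]$ contains $D(X)$ with probability $1-\alpha+o_p(1)$.*

(ii) *For any estimators $R_1,R_2,\dots$ based on the first sample, they give statistics $\hat L_k$ and an index $\hat k$ such that, for every fixed $k$,*
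$$\hat L_k-L(R_k)\xrightarrow{p}0,\qquad L(R_{\hat k})\le L(R_k)+o_p(1).$$

None of the candidates in (ii) needs to be correctly specified. If a fitted tail model misjudges the depth of a nonvanishing fraction of the observations outside the hull, the procedure detects this.

### 3.2. The choice of $k$

Suppose $D(0)>0$. For a unit vector $u$, put
$$r_u(t)=\sup\{r\ge0:D(ru)\ge1/t\}.$$
Let $h_\gamma(y)=(y^\gamma-1)/\gamma$, with $h_0=\log$. The *first-order condition* is that, for some $a_u(t)>0$ and some $\gamma_u$ in a compact subset of $(-1/2,\infty)$,
$$\lim_{t\to\infty}\ \sup_{|u|=1}\left|\frac{r_u(ty)-r_u(t)}{a_u(t)}-h_{\gamma_u}(y)\right|=0,\qquad y>0. \tag{4}$$
No rate of convergence is assumed. For a centered elliptical law, (4) is the usual domain of attraction condition for a marginal, with index above $-1/2$. In particular, it holds for the standard normal distribution.

We extrapolate along rays with the estimator of Pickands (1975). For $u=x/|x|$ and $j=1,2,4$, let $\hat r_j=\sup\{r\ge0:D_n(ru)\ge jk/n\}$. Define
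$$\hat\gamma=\log_2\frac{\hat r_1-\hat r_2}{\hat r_2-\hat r_4},\qquad\hat a=\frac{\hat r_2-\hat r_1}{h_{\hat\gamma}(1/2)},\qquad R_k(x)=\frac kn\Big(1+\hat\gamma\,\frac{|x|-\hat r_1}{\hat a}\Big)^{-1/\hat\gamma}.$$
Put $R_k(x)=0$ when this is undefined, and select $\hat k$ by Theorem 3.

**Theorem 4.** (i) *If $P\in\mathcal C$ satisfies (4) and $V_n\to\infty$, then $R=R_{\hat k}$ satisfies, for every $\varepsilon>0$,*
$$\mathbb P\left(\Big|\frac{R(X)}{D(X)}-1\Big|>\varepsilon\ \Big|\ X\text{ lies outside the hull of all the data}\right)\to0. \tag{5}$$

(ii) *For $d=1$, no estimator satisfies (5) for every $P$ that obeys (4) and has a density within constant factors of a log-concave one. For any $d\ge1$, no estimator satisfies (5) for every spherically symmetric, regularly varying $P\in\mathcal C$ that obeys (4).*

**Remark 5.** For densities within constant factors of a log-concave one, the first-order condition therefore suffices for (5) exactly when $d\ge2$. Part (ii) also shows that some assumption beyond regular variation, such as the one ELL make, is necessary for every method.

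## 4. Concluding remarks

Within $\mathcal C$, the number of hull vertices separates two situations. If it stays bounded, inference beyond the hull needs further assumptions. If it diverges, the sample determines the distribution of depth there and can judge any proposed extrapolation.

There are three limitations. First, (5) concerns a random new observation and is not uniform in $x$, so it complements the uniform result of ELL. Second, the logarithmic range is proved optimal over all distributions, but we do not know whether it is optimal within $\mathcal C$. Third, our constants are large and $V_n$ can grow slowly. The theorems identify what is estimable, and a version suited to moderate samples remains to be developed.

## 5. Proofs

The positive constants $c,C$ may change from line to line. We use three facts about a Poisson process with finite intensity measure $\nu$; see Last and Penrose (2018).

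- *Mecke formula.* The expected sum of a function over ordered $j$-tuples of its points is the $\nu^{\otimes j}$-integral of the expectation with those points added.
- *Harris inequality.* Decreasing events are nonnegatively correlated.
- *Poincaré inequality.* $\operatorname{Var}F\le\int\mathbb E(\Delta_yF)^2\nu(dy)$, where $\Delta_yF$ is the effect of adding the point $y$.

Write $\rho(x,y)=\inf\{P(H):x,y\in H\}$, so that $\rho(x,x)=D(x)$. If $P$ has a density, this infimum is attained and is continuous in $(x,y)$.

Theorem 1 requires two lemmas. The first uses the basis counting of Clarkson and Shor (1989). For related formulas and bounds, see Wagner and Welzl (2001) and Hayakawa, Lyons and Oberhauser (2023).

**Lemma 1.** *For every $P$ and $x$ there are measures $\mu_0,\dots,\mu_d$ on $[D(x),1]$ such that, for $s,v>0$,*
$$q_s(x)=\sum_{j=0}^ds^j\int e^{-sz}\mu_j(dz),\qquad\mu_j[0,v]\le ev^j. \tag{6}$$
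*The bounds (1) hold. If $P$ has a density, then*
$$\mathbb P\big(x\in\operatorname{conv}(\Pi_s\cup\{y\})\setminus\Pi_s\big)\le\omega(s\rho(x,y)). \tag{7}$$

*Proof.* Suppose first that $P$ has a density. Call a nonempty set $J$ of at most $d$ affinely independent points *admissible* if the projection $\pi$ of $x$ on its affine hull differs from $x$ and lies in the relative interior of $\operatorname{conv}J$. Put
$$H_J=\{z:(z-\pi)^T(x-\pi)>0\}.$$
The empty set is also admissible, with $H_\emptyset=\mathbb R^d$. Since $x\in H_J$, we have $P(H_J)\ge D(x)$.

The point $x$ lies outside the hull of a sample in general position exactly when the sample has an admissible subset $J$ with no sample point in $H_J$. This subset is then unique: it is the vertex set of the smallest face containing the point of the hull nearest to $x$. Let $j!\mu_j$ be the image under $J\mapsto P(H_J)$ of $P^{\otimes j}$ restricted to admissible tuples. The Mecke formula gives the identity in (6).

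For general $P$, add to each observation an independent error, uniform on the ball of radius $\tau$, and retain only those nonempty $J$ with $|x-\pi|>\tau$. The formula then gives the probability that $x$ is at distance more than $\tau$ from the perturbed hull. This event implies $x\notin\Pi_s$ and is implied by $\operatorname{dist}(x,\Pi_s)>2\tau$, so its probability tends to $q_s(x)$ as $\tau\downarrow0$. Each retained $H_J$ contains the $\tau$-neighborhood of a closed half-space through $x$. The measures are therefore still carried by $[D(x),1]$, and subsequential weak limits give the identity.

Taking $s=1/v$ and using $q_s\le1$ gives $\mu_j[0,v]\le ev^j$. With $s'=s/(1+st)$,
$$\sum_js^j\int_{[t,1]}e^{-sz}\mu_j(dz)\le(s/s')^de^{-(s-s')t}q_{s'}(x)\le\omega(st).$$
The choice $t=D(x)$ gives the upper bound in (1). The lower bound follows by leaving a nearly minimizing half-space empty. On the event in (7), $y\in H_J$ and hence $P(H_J)\ge\rho(x,y)$. So the choice $t=\rho(x,y)$ proves (7). ∎

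**Lemma 2.** *For $p\in\mathbb N$ and $\eta>0$ there is $C_0=C_0(d,p,\eta)\ge1$ as follows. For each integer $K\ge C_0$ there are finitely many $c_i\in\mathbb R$ and $s_i\in[1,C_0]$, with $\sum_i|c_i|\le e^{C_0K}$, such that for all $P$, $x$ and $b>0$,*
$$\Big|\sum_ic_iq_{bs_i}(x)-q_{bK}(x)\Big|\le\eta\,(1+bKD(x))^{-p}.$$

*Proof.* Put $p'=p+d+1$. For any $\eta'>0$ we construct $g(v)=\sum_ic_ie^{-s_iv}$ with
$$\big|\partial_v^j(g(v)-e^{-Kv})\big|\le\eta'K^j(1+Kv)^{-p'},\qquad v\ge0,\quad0\le j\le d. \tag{8}$$
This suffices. By (6), the difference in the lemma is then at most
$$\eta'(1+bKD(x))^{-p}\sum_{j=0}^d(bK)^j\int(1+bKv)^{-d-1}\mu_j(dv),$$
and integration by parts bounds each summand by $e(d+1)$.

Markov's polynomial inequality, applied repeatedly to $z\,d/dz$, shows that a polynomial $Q$ of degree $i$ bounded by one on $[-1,1]$ satisfies
$$|\partial_v^jQ(e^{-v/N})|\le(i^2/N)^j. \tag{9}$$

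We first use the approximation of Newman and Rivlin (1976), in the random walk form of Sachdeva and Vishnoi (2014). Let $T_i$ be the Chebyshev polynomials, $h$ a positive integer, $N=hK$, and $W$ a sum of $KN$ independent random signs. Then $z^{KN}=\mathbb ET_{|W|}(z)$. Put
$$A(v)=\mathbb E\big[T_{|W|}(e^{-v/N});\,|W|\le N\big].$$
With $Y=W^2/(KN)$, (9) gives
$$|\partial_v^j(A(v)-e^{-Kv})|\le K^j\,\mathbb E[Y^j;Y>h]\le CK^j/h.$$

Next we localize the error. Let $\xi\in(0,1)$, $K\ge1/\xi$ and $l=\lceil\xi K\rceil$. Define
$$F(v)=\frac{z(1-T_l(z))}{l^2(1-z)},\qquad z=e^{-v/l}.$$
This is a polynomial of degree $l$ in $z$, bounded by one on $[-1,1]$. We have $F(0)=1$, $0\le F(v)\le\min(1,2/(lv))$ and $|F^{(j)}|\le l^j$. Hence $\Gamma(v)=e^{-v}F(v)^{p'+d}$ satisfies
$$|\Gamma(v)-1|\le Clv,\qquad|\Gamma^{(j)}(v)|\le Cl^j(1+lv)^{-p'},\quad j\le d.$$

Take $g=A\Gamma$, so that
$$g-e^{-Kv}=(A-e^{-Kv})\Gamma+e^{-Kv}(\Gamma-1).$$
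Leibniz's rule gives (8) with $C(\xi^{-p'}/h+\xi)$ in place of $\eta'$, where $C=C(d,p)$. Choose first $\xi$ small and then $h$ large.

The exponents $s_i$ lie in $[1,p'+d+2]$. The absolute coefficients of $T_i$ sum to at most $3^i$, and those of $F$ to at most $6^l$. Thus $\sum_i|c_i|\le e^{C_0K}$. ∎

**Proof of Theorem 1.** Choose $a\ge1$ with $\omega(ay)\le e^{-a}/2$ for all $y\ge1+\varepsilon$. Let $\chi:[0,1]\to[0,1]$ be continuous, zero on $[0,e^{-a}/2]$ and one on $[e^{-a},1]$. With $q=q_{a/\delta}(x)$, (1) gives
$$1\{D(x)\le\delta\}\le\chi(q)\le1\{D(x)\le(1+\varepsilon)\delta\}.$$
It also gives $q\le C(1+D(x)/\delta)^{-p}$. Approximating $\chi(z)/z$ uniformly by a polynomial, we obtain $\Psi$, of some degree $r$, with $\Psi(0)=0$ and
$$|\Psi(q)-\chi(q)|\le\tfrac\varepsilon2(1+D(x)/\delta)^{-p}.$$

Apply Lemma 2 with $\eta\le1$ such that $\eta\max_{[-1,2]}|\Psi'|\le\varepsilon/2$. Set
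$$C_1=16rC_0/\varepsilon,\qquad K=\lceil C_1a/(n\delta)\rceil,\qquad b=a/(K\delta),\qquad t_i=bs_i.$$
Then $K\ge C_0$ and $n/(2C_1)\le b\le n/C_1$.

Suppose for now that the hull processes have an unlimited supply of observations. By independence,
$$\mathbb E\hat\theta=\int_B\Psi\Big(\sum_ic_iq_{t_i}(x)\Big)P(dx).$$
The distance of this number from the interval in (3) is at most the first term on the right of (3).

The estimator is a linear combination, with total absolute weight at most $e^{CK}$, of second-half sample averages of functions
$$I(x)=1_B(x)\prod_{j=1}^{j_0}1\{x\notin\Pi^{(j)}_{t_{i_j}}\},\qquad1\le j_0\le r.$$
Given the hulls, such an average has a conditional variance with mean at most $2\mathbb EM_{t_{i_1}}/n$. Its conditional mean is $\int I\,dP$. For any fixed $0\le g\le1$, the Harris inequality gives
$$\operatorname{Var}\int_{\Pi_t^c}g\,dP=\iint g(x)g(y)\operatorname{Cov}(1\{x\notin\Pi_t\},1\{y\notin\Pi_t\})\,P(dx)P(dy)\le\operatorname{Var}M_t.$$
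The Efron–Stein inequality, applied to the $j_0$ independent hulls, now gives $\operatorname{Var}\int I\,dP\le\sum_j\operatorname{Var}M_{t_{i_j}}$. Hence the standard deviation of $\hat\theta$ is at most $e^{CK}\max_i\sigma(t_i)$.

The total number of arrivals is Poisson with mean at most $n/16$, so it exceeds $n/2$ with probability at most $e^{-n/4}$. Since $\mathbb EM_b\ge e^{-b}$, this probability is at most $\sigma(b)$. Limiting the supply therefore costs at most $e^{CK}\sigma(b)$. As $K\le C/(n\delta)$, (3) follows.

For optimality, let $k=\lceil n\log n\rceil$, and let $P$ be discrete on a circle, with $S$ atoms, each of mass at least $1/k$. The depth of an atom is its mass $p_i$, so
$$\frac Sk=\mathbb E\frac1{kD(X)}=\int_1^\infty w(y/k)\,y^{-2}\,dy.$$
Also $\operatorname{Var}M_s\le\sum_ip_i^2e^{-sp_i}\le1/s$, and hence $\sigma^2(s)\le2/s$.

With the improved exponent, the second term in (3) would vanish at $\delta=y/k$ for every fixed $y$. A Riemann sum over the points $y=(1+\varepsilon)^i\le1/\varepsilon$, truncated to $[0,1]$, would then estimate $S/k$ with mean squared error $O(\varepsilon)+o(1)$, uniformly in $P$. By Theorem 1 of Wu and Yang (2019), however, the minimax mean squared error is
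$$\exp\big\{-\Theta\big(\sqrt{n\log k/k}\vee(n/k)\vee1\big)\big\}.$$
This is bounded away from zero, a contradiction for small $\varepsilon$. ∎

Theorem 2 needs estimates for the wet part $\{D\le t\}$. We use the local normalization and visibility ideas of Bárány and Larman (1988) and Vu (2005). Doubling of $w$ can fail in general [Bárány et al. (2020)]. For log-concave laws it is the subject of Giannopoulos and Pafis (2026), and Pafis (2026) relates it to the mass outside the hull. We prove directly the versions needed for $\mathcal C_m$.

In Lemmas 3 and 4, $P\in\mathcal C_m$ and constants depend only on $d$ and $m$. Put $S_t(y)=\{x:\rho(x,y)\le t\}$.

**Lemma 3.** *Let $0<D(y)\le t\le1/2$ and $\lambda=t/D(y)$. For $a\ge0$ and $\varepsilon>0$,*
$$P(S_t(y))\le C\lambda^Ct,\qquad P\big(S_t(y)\cap\{a\le D\le a+\varepsilon t\}\big)\le C\lambda^C\varepsilon^ct.$$

*Proof.* Translate $y$ to $0$. It is an interior point of $\{\phi<\infty\}$, since its depth is positive. Put $\psi=\phi/\phi(0)$. The convex set $E=\{\psi\le2\}$ is a neighborhood of $0$ with finite volume, so it is bounded. By John's theorem, we may assume after a linear transformation that
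$$U\subset E\cap(-E)\subset\sqrt d\,\overline U,$$
where $U$ is the open unit ball. In these coordinates, $\kappa\psi^{-\beta}\le f\le m\kappa\psi^{-\beta}$ for some $\kappa>0$.

We first show that $D(0)\asymp\kappa$. The lower bound holds because every half-space containing $0$ contains half of $U$. For the upper bound, the polar of $E$ has width at least $1/\sqrt d$ in every direction, so it contains a ball of radius $c$ with some center $z_0$. The gauge of $E$ therefore satisfies $\|z\|_E\ge z_0^Tz+c|z|$. Convexity gives both $\psi(z)\ge\|z\|_E-1$ and $\psi(z)\ge1+z_1^Tz$, where $z_1$ is a subgradient at $0$. Combining these,
$$3\psi(z)\ge1+c|z|+(z_0+2z_1)^Tz.$$
Integration over a half-space through $0$ on which the last term is nonnegative gives $D(0)\le C\kappa$.

Now take $z\in S_t(0)$ with $\psi(z)<\infty$. Choose $H\ni0,z$ with $P(H)\le t$. Then $\int_H\psi^{-\beta}\le C\lambda$, and $H$ contains a half $U^+$ of $U$.

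If $\tau=\psi(z)\le1$, then $\psi\le3\tau$ on $(1-\tau)z+\tau U^+\subset H$, so $\tau^{d-\beta}\le C\lambda$. Thus in all cases $\psi(z)\ge c\lambda^{-m}$. Also $z'=z/(1+\psi(z))$ lies in $E\cap H$, and so does $\operatorname{conv}(\{z'\}\cup U^+)$. This set has volume at least $c|z'|$, whence $|z'|\le C\lambda$. Together these bounds give
$$\psi(z)\ge c\lambda^{-C}(1+|z|),\qquad z\in S_t(0). \tag{10}$$
Integration proves the first assertion.

For the second, let $\eta\le1/2$, $\zeta=\eta^{d+1}$ and
$$E_\eta=\{z:\psi(z)\le1/\eta,\ |z|\le1/\eta\}.$$
By (10), the set $S_t(0)\setminus E_\eta$ has probability at most $C\lambda^Ct\eta^{1/m}$, and $f\le C\lambda^Ct$ on $S_t(0)$. The set $E_\eta\setminus(1-\zeta)E_\eta$ has volume at most $C\eta$.

If $x\in(1-\zeta)E_\eta$, then $f\ge\kappa\eta^\beta$ on $x+\zeta U$. Let $u$ be the inner normal of a minimizing half-space through $x$. Shifting that half-space gives
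$$D(x+\zeta u/2)\le D(x)-ct\eta^{\beta+d(d+1)}/\lambda.$$
Choose $\eta$ so that this decrement equals $2\varepsilon t$. If this requires $\eta>1/2$, the second assertion already follows from the first. Otherwise, every such $x$ with $a\le D(x)\le a+\varepsilon t$ is within distance $\zeta$ of the complement of the convex set $E_\eta\cap\{D\ge a\}$. These points have volume at most $C\zeta\eta^{1-d}\le C\eta$. Adding the three contributions completes the proof. ∎

**Lemma 4.** *For $t,z>0$ we have $w(zt)\le C(1+z)^Cw(t)$. For $t\le1/4$, $a\ge0$, $\varepsilon>0$ and $s\ge4$,*
$$P\{a\le D\le(a+\varepsilon t)\wedge2t\}\le C\varepsilon^cw(t),\qquad\sigma(s)\le\frac{Cw(1/s)}{(sw(1/s))^c}. \tag{11}$$

*Proof.* Let $P(H)=t\le1/4$. The law $P(\cdot\mid H)$ has a point $y$ of depth at least $1/(d+1)$; see Donoho and Gasko (1992). Then $y\in H\subset S_t(y)$ and $D(y)\ge t/(d+1)$. By Lemma 3, for a small constant $c_0$, at least half the mass of $H$ lies in $W_t=\{c_0t\le D\le t\}$.

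If $\rho(x,x')\le2t$, some half-space of mass $2t$ contains both points, and it contains a half-space of mass $t$. Consequently,
$$1\{\rho(x,x')\le2t\}\le\frac2t\int_{W_t}1\{x,x'\in S_{2t}(y)\}\,P(dy). \tag{12}$$
Put $x=x'$, integrate in $x$ and apply Lemma 3. This gives $w(2t)\le Cw(t)$ and the first bound in (11). Doubling is trivial for $t>1/4$, because $w(t)\ge t\wedge1$, and iteration gives the first assertion.

Let $A_t(y)=P(S_t(y))$ and $t\le1/2$. Integrating (12), with $t/2$ in place of $t$, in both variables gives
$$\int_{\{D\le\varepsilon t\}}A_t\,dP\le C\varepsilon^ct\,w(t).$$
We always have $A_t\le w(t)$. On $\{\varepsilon t<D\le t\}$ we have $A_t\le C\varepsilon^{-C}t$, and on $\{D>t\}$ we have $A_t=0$. Therefore
$$\int A_t^2\,dP\le Ct\,w(t)^2\Big(\varepsilon^c+\varepsilon^{-C}\frac t{w(t)}\Big).$$
Taking for $\varepsilon$ a small power of $t/w(t)$ bounds this by $Ct^{1+c}w(t)^{2-c}$, with a new $c\le1$. That bound is trivial for $t>1/2$.

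The Poincaré inequality, (7) and Cauchy–Schwarz now give
$$\operatorname{Var}M_s\le Cs\int\Big(\int e^{-s\rho(x,y)/4}P(dx)\Big)^2P(dy).$$
The inner integral equals $\int_0^\infty A_{4z/s}(y)e^{-z}dz$. By Jensen's inequality and doubling, $\operatorname{Var}M_s\le Cs^{-c}w(1/s)^{2-c}$. Finally, (1) and doubling give $\mathbb EM_s\le Cw(1/s)$. Since $sw(1/s)\ge1$, the second bound in (11) follows. ∎

**Proof of Theorem 2.** (i) By Lemma 4, we can choose $p$ with $\mathbb E(1+D(X)/\delta)^{-p}\le Cw(\delta)$. Apply Theorem 1 with a sufficiently small $\varepsilon'\le\varepsilon$. By (11), the length of the interval in (3) and the first term on its right sum to at most $\varepsilon w(\delta)/2$.

We also have $w(1/n)\le C(1+1/(n\delta))^Cw(\delta)$ and $1/(n\delta)\ge\varepsilon$. So the second term in (3) is at most
$$w(\delta)\exp\{C'/(n\delta)-c\log V_n\}.$$
If the constant $C$ in the statement is large, this is at most $w(\delta)V_n^{-c/2}$. The hypothesis forces $n\ge V_n\ge e^{C\varepsilon}$. For large $C$, this makes the last bound at most $\varepsilon w(\delta)/2$ and ensures that $n$ is large enough for the results used.

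(ii) Halve the density on $B$ and multiply it by the normalizing constant, which lies in $[1,3/2]$, elsewhere. Since $Q\ge P/2$, the new depth is at least $D/2$. For $x\in B$, a minimizing half-space is contained in $B$, so equality holds. Outside $B$ we have $Q\ge P$. Hence the error probabilities sum to at least $(1-V_n/n)^n\ge e^{-2V_n}$. ∎

**Lemma 5.** *If $d\ge2$ and $f$ is within constant factors of a log-concave density, then $w(t)/t\to\infty$ as $t\downarrow0$.*

*Proof.* If $1/A\le dP/dP_0\le A$, then $w_P(t)\ge w_{P_0}(t/A)/A$. So we may assume that $P$ is log-concave. Let $Y$ be the first coordinate of $X$, with median $y_0$ and upper $t$-quantile $y_t$. Let $H_u$ be the half-space of mass $t$ with inner normal $u$, and put $g(u)=\mathbb E(|Y-y_t|\mid X\in H_u)$. The function $g$ is continuous. Convexity of $-\log\mathbb P(Y\ge y)$ gives
$$g(e_1)\le\frac{y_t-y_0}{\log(1/(2t))},\qquad g(-e_1)\ge y_t-y_0.$$

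Borell's (1974) lemma implies that a real log-concave variable $Z$ with $\mathbb P(|Z|\le r)\ge2/3$ has $\mathbb E|Z|\le Cr$. Together with Markov's inequality, this shows that, for an absolute constant $C_2>1$,
$$\mathbb P\big(X\in H_u,\ g(u)/C_2<|Y-y_t|\le C_2g(u)\big)\ge t/6.$$
The sphere is connected, so $g$ takes a diverging number of the values $C_2^{2j}g(e_1)$. The corresponding events are disjoint, and each implies $D(X)\le t$. ∎

**Proof of Theorem 3.** Write $w_n=w(1/n)$. For $n\le j\le5n$, the probability that $x$ is outside the hull of $j$ observations lies between $(1-D(x))^{5n}$ and $2q_{n/2}(x)$. By (1) and Lemma 4, for $T\ge1$,
$$\mathbb P(D_j(X)=0)\asymp w_n,\qquad\mathbb EP\big(O\setminus\{1/T\le nD\le T\}\big)\le CT^{-c}w_n. \tag{13}$$
The constants are uniform over $\mathcal C_m$.

A Poisson sample of mean size $2n$ can be coupled to contain the first sample with probability tending to one. Since $\mathbb EM_{2n}\ge e^{-2}w_n$ and $\sigma(2n)=o(w_n)$, we also have
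$$\mathbb P(P(O)\ge cw_n)\to1. \tag{14}$$

Fix $m$, an integer $T$ and $\eta>0$. On a grid $t_i=iT/(Jn)$, $1\le i\le J$, define
$$\tilde\theta(B,t)=0\vee\max_{t_i\le t}\hat\theta(B,t_i).$$
Choose $J$ large using (11), and then the accuracy in Theorem 2 small. For all $P\in\mathcal C_m$ with $V_n$ above a threshold depending only on $d,m,T,\eta$, we obtain
$$\mathbb E\sup_t|\tilde\theta(B,t)-\theta(B,t\wedge(T/n))|\le\eta w_n. \tag{15}$$
We compute $\tilde\theta$ from the second sample, so $B$ may depend on the first.

Given $R$, round $R\wedge(2T/n)$ down to a multiple of $1/(nT^2)$. This changes $\ell(R/D)$ by at most $1/T$ on $\{1/T\le nD\le T\}$. Let $B_i$ be the part of $O$ on which the rounded value is $r_i$. There are at most $2T^3+1$ such sets. Put
$$\hat I(R)=\sum_i\int\ell(r_i/t)\,\tilde\theta(B_i,dt).$$
Each integrand is bounded by one and has total variation at most two. Integration by parts, (13) and (15) give
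$$\mathbb E|\hat I(R)-P(O)L(R)|\le C(T^{-c}+T^3\eta)w_n.$$
Similarly, for $B\subset O$,
$$\mathbb E\sup_t|\tilde\theta(B,t)-\theta(B,t)|\le(CT^{-c}+\eta)w_n.$$
Choose $T$ and then $\eta$ so that both bounds are at most $w_n/m^2$. Call this *procedure $m$*. It is valid for $P\in\mathcal C_m$ and $V_n\ge N_m$, where we may take $N_m\uparrow\infty$.

Let $\hat V$ count the points of the fourth sample outside the hull of the third. By (13) and (14), $\hat V/V_n$ is bounded away from zero and infinity in probability. Let $\hat m$ be the largest $m$ with $N_m\le\hat V^{1/2}$, or $1$ if there is none. Then $\hat m\to\infty$ in probability, and procedure $\hat m$ is valid with probability tending to one. Since $\hat m$ is independent of the first two samples, this procedure satisfies
$$\max_{0\le k\le\hat m}|\hat I(R_k)-P(O)L(R_k)|+\sup_t|\tilde\theta(B,t)-\theta(B,t)|=o_p(w_n).$$
Here $R_0=0$, so that $L(R_0)=1$.

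Define
$$\hat G(t)=\frac{\tilde\theta(B,t)}{\tilde\theta(B,\infty)},\qquad\hat L_k=\frac{\hat I(R_k)}{\hat I(R_0)},$$
with arbitrary values when a denominator vanishes. Let $\hat k$ minimize $\hat I(R_k)$ over $1\le k\le\hat m$. The consistency statements and the bound on $L(R_{\hat k})$ follow from (14). The coverage statement follows because $G$ is continuous, by (11). ∎

**Proof of Theorem 4.** (i) Let $k$ be large and $\tau=k^{-1/2}\log k$. We first show that, uniformly over $n$ and $x$ with $\lambda=nD(x)\in[k/2,5k]$,
$$\mathbb P(|D_n(x)/D(x)-1|>\tau)\to0\qquad(k\to\infty). \tag{16}$$
For the upper deviation, apply Chebyshev's inequality to a minimizing half-space.

For the lower deviation we discard observations, as in Campi and Garatti (2011). If $nD_n(x)\le(1-\tau)\lambda$, delete the points in an empirically minimizing half-space. The remaining points have an admissible subset $J$ such that $H_J$ contains at most $(1-\tau)\lambda$ of the original observations. Put $s=(n-d)(1-e^{-\tau})$. A union bound over $J$, the binomial Chernoff bound, (6) and (1) bound the probability of this event by
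$$e^{\tau(1-\tau)\lambda}(n/s)^dq_s(x)\le Ck^de^{-\lambda\tau^2/2}.$$
This proves (16).

Fix $T$ and consider $x$ with $1/T\le nD(x)\le T$. We let $n\to\infty$ first and then $k\to\infty$, and all bounds are uniform in $x$. Write $\gamma=\gamma_u$, and measure radii from $r_u(n/k)$ in units of $a_u(n/k)$.

Apply (16) at the points of the ray with depth $jk(1\pm2\tau)/n$. The upper level sets of $D_n$ are convex, and $D_n(0)\to D(0)>0$ in probability. Moreover, (4) is locally uniform in $y$ by monotonicity. Thus, with probability tending to one,
$$\hat r_j=h_\gamma(1/j)+O(\tau),\qquad\hat\gamma=\gamma+O(\tau),\qquad\hat a=1+O(\tau).$$
For $y\in[k/(2T),2kT]$ it follows that
$$|\hat r_1+\hat ah_{\hat\gamma}(y)-h_\gamma(y)|\le C\tau(1\vee y^\gamma)\log^2y=o(y^\gamma),$$
because $\inf_u\gamma_u>-1/2$.

By (4), the normalized radius of $x$ is $h_\gamma(y)+o(1)$ as $n\to\infty$, where $y=k/(nD(x))$. Also $|h_\gamma((1\pm\varepsilon)y)-h_\gamma(y)|\ge c\varepsilon y^\gamma$ for $\varepsilon\le1/2$. Inverting the fitted curve gives
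$$\lim_{k\to\infty}\limsup_{n\to\infty}\sup_{1/T\le nD(x)\le T}\mathbb E\,\ell(R_k(x)/D(x))=0.$$

Together with (13) and doubling, this yields
$$\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E[P(O)L(R_k)]/w_n=0.$$
By (14) and Theorem 3, $L(R_{\hat k})\to0$ in probability. Since $P(O)\le w(T/n)+P(O\cap\{nD>T\})$, (13) then gives $\mathbb E[P(O)L(R_{\hat k})]=o(w_n)$. The conditioning event in (5) implies $X\in O$ and has probability at least $cw_n$. This proves (5).

(ii) In this part $n$ denotes the total sample size. Let $\mathbb P(Y>y)=e^{-\Lambda(y)}$ for $y\ge0$, where $\Lambda(0)=0$ and $\Lambda$ is convex and piecewise linear with slopes in $[1,2]$. Take $X=g(Y)\Theta$, with $\Theta$ independent of $Y$ and uniform on the unit sphere.

For the first assertion, use $d=1$ and $g(y)=y$. The density is within constant factors of $e^{-\Lambda(|x|)}$. Since the slopes converge, (4) holds with $\gamma=0$.

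For the second, use $g(y)=(e^y-1)^{1/d}$. The density is within constant factors of $\phi^{-2d}$, where
$$\phi(x)=e^{(\Lambda(y)+y)/(2d)},\qquad y=\log(1+|x|^d).$$
This is a supremum of positive multiples of powers, with exponents at least one, of the convex function $(1+|x|^d)^{1/d}$. So $P\in\mathcal C$. The law is regularly varying, as are its marginals, and (4) holds. Moreover, $D(x)\ge c\,\mathbb P(|X|\ge|x|)$, so $w(t)=O(t)$. In both cases, (13) shows that $X$ falls outside the hull with probability $O(1/n)$.

Suppose an estimator $R$ satisfies (5) for all these laws. Put $\lambda_j=2-1/j$, and define $k_j$ by
$$k_j^{\lambda_{j+1}/\lambda_j-1}=4.$$
Start with $\Lambda_1(y)=y$. Suppose $\Lambda_j$ has been constructed, with final slope $\lambda_j$, law $P_j$ and depth $D^{(j)}$. For large $n$, define $y'<y''$ by
$$e^{-\Lambda_j(y')}=k_j/n,\qquad e^{-\Lambda_j(y'')}=1/n.$$
Put $A=\{|x|>g(y'')\}$. Let $E$ be the event that no observation lies in $A$ and $R(X)<D^{(j)}(X)/2$. On $E\cap\{X\in A\}$ the new observation lies outside the hull, so (5) gives $\mathbb P_j(E\mid X\in A)\to0$.

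Choose $n=n_j$ so large that $y'$ exceeds $j$ and all earlier values of $y''$, and
$$8e^{3k_j/2}\,\mathbb P_j(E\mid X\in A)^{1/2}\le1/4.$$
Obtain $\Lambda_{j+1}$ by raising the slope to $\lambda_{j+1}$ beyond $y'$. Let $P$ be the law corresponding to $\lim_j\Lambda_j$, and let $D$ be its depth.

Consider again the sample size $n=n_j$. By the choice of $k_j$, we have $P(A)=1/(4n)$ and $D\le D^{(j)}/4$ on $A$. The ratio $dP/dP_j$ equals one on $\{Y\le y'\}$ and is at most two elsewhere. Hence the likelihood ratio of the sample has second moment at most $e^{3k_j}$, and that of $X$ given $X\in A$ is at most eight. Cauchy–Schwarz gives $\mathbb P(E\mid X\in A)\le1/4$.

Under $P$, the sample avoids $A$ with probability at least $3/4$. Therefore
$$\mathbb P\big(X\text{ lies outside the hull},\ R(X)\ge2D(X)\big)\ge\frac1{8n_j}$$
for every $j$. This contradicts (5) for $P$. ∎
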